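\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}

\title{A prevalence gap in the optimal control of a heroin epidemic
with weak relapse and costly education}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of the heroin epidemic model of Sowndarrajan,
Shangerganesh, Debbouche and Torres, in which preventive education acts through
information generated by untreated users. Treatment has a quadratic cost and
education has a cost of degree $q$, with $q=4$ in their work. We assume that drug
use can invade, that maximal treatment brings the basic reproduction number below
one, and that relapse is weak. For $q>2$ we find an open set of weights for which
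the time integral of untreated use stays bounded under optimal treatment alone,
but grows linearly with the horizon under every optimal use of both controls.
If education is also sufficiently costly, we prove a sharp lower bound. There is a
level $U^*>0$ such that, whatever weight is put on drug use, the optimal mean
prevalence over a long horizon is either close to zero or at least $U^*-o(1)$.
For each long horizon, some weight then admits two optimal controls, one at each
end of this gap. For $1\le q\le2$ and sufficiently costly education there is no
gap, so the exponent $2$ is critical.
\end{abstract}

\noindent\textbf{AMS classification:} 49J15; 49K15; 92D30

\section{Introduction}

Heroin use spreads largely through contact with people who already use the drug.
A health authority can respond by treating users or by educating those at risk.
It must also decide whether to push drug use to a negligible level or to tolerate
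a moderate level at a lower cost. These two decisions are linked, because warnings
about a drug lose their force when its harms are no longer seen.

White and Comiskey \cite{White} described heroin use by a compartmental model with
treatment and relapse. In \cite{SSDT}, Sowndarrajan, Shangerganesh, Debbouche and
Torres add an educated class and an information variable fed by untreated users.
They minimize a weighted sum of drug use, a quadratic treatment cost and a quartic
education cost. They prove that an optimal control exists and derive the optimality
system. From simulations they conclude that using both controls is the cheapest
strategy and also the most effective. It is automatic that a second control cannot
raise the optimal cost. Whether it lowers drug use is a separate question.

The choice between suppression and tolerance has been studied in models of lower
dimension. In \cite{Tragler}, Tragler, Caulkins and Feichtinger find that a drug
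epidemic should be cut short if control starts early and only moderated otherwise.
Such thresholds, and the indifference between optimal policies that comes with them,
are associated with Skiba \cite{Skiba}; see also \cite{Zeiler}. The joint use of
prevention and treatment is examined in \cite{Behrens,Rowthorn}. Geoffard and
Philipson \cite{Geoffard} observe that prevention which responds to prevalence
hinders eradication. Sanchez \cite{Sanchez} shows that adaptive behavior can
enlarge the endemic basin of an addiction model. The earlier result closest to our
lower bound is due to Barrett and Hoel \cite{Barrett}. In their vaccination model,
when eradication is feasible, a high vaccination rate that stops short of it is
never optimal.

On the mathematical side, long horizons are the subject of turnpike theory. Global
turnpike theorems such as \cite[Theorem~1]{Trelat} assume a unique optimal steady
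state and strict dissipativity in the sense of Willems \cite{Willems}. Competition
between several turnpikes is analyzed for scalar problems in \cite{Rapaport} and
illustrated numerically in \cite[Appendix~A]{Trelat}. It is raised as a general
question in \cite[Section~3.4.2]{Survey}.

Here we show that the effectiveness conclusion of \cite{SSDT} can fail by a factor
of the order of the horizon, which is the largest order possible. We then determine
the least positive mean prevalence that an optimal policy can sustain when education
is costly. All results concern global minimizers of the full five-dimensional problem,
over all measurable controls, under the hypotheses \eqref{H} below. These hypotheses
exclude backward bifurcation under treatment alone, so the gap does not come from
bistability of the epidemic. It comes from an education cost of degree above two,
combined with information that vanishes with prevalence.

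The paper has the following structure. Section~\ref{s2} recalls the model and derives
an identity for the cost. Section~\ref{s3} compares the strategies. Under treatment
alone, the optimal prevalence falls continuously to zero at an explicit weight
(Theorem~\ref{thm:one}), whereas education sustains drug use beyond that weight
(Theorem~\ref{thm:both}). Section~\ref{s4} treats costly education of degree $q>2$.
There we prove a dissipation inequality (Theorem~\ref{thm:diss}), the prevalence gap
(Theorem~\ref{thm:gap}) and the nonuniqueness of optimal controls
(Theorem~\ref{thm:two}). Section~\ref{s5} discusses an example and
Section~\ref{s6} concludes.

\section{Mathematical model}
\label{s2}

Let $S$, $U_1$, $U_2$ and $E$ be the numbers of susceptible individuals, untreated
users, users in treatment and educated individuals. Let $Z$ be the density of
information. The control system of \cite{SSDT} is
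\begin{equation}
\label{model}
\begin{cases}
S'=\Lambda-\beta_1SU_1-\mu S+\theta E-\rho u_1SZ,\\
U_1'=\beta_1SU_1-u_2U_1+\beta_2U_1U_2-m_1U_1,\\
U_2'=u_2U_1-\beta_2U_1U_2-m_2U_2,\\
E'=\rho u_1SZ-\nu E,\\
Z'=\dfrac{aU_1}{1+bU_1}-a_0Z,
\end{cases}
\end{equation}
where all parameters are positive, $m_i=\mu+\delta_i$ and $\nu=\mu+\theta$.
Education $u_1$ and treatment $u_2$ are admissible if they are measurable and
$0\le u_i\le u_{i\max}$. With $\sigma=\Lambda/\mu$, the compact set
$$
D=\{(S,U_1,U_2,E,Z)\in\mathbb{R}^5_+:\ S+U_1+U_2+E\le\sigma,\ Z\le a\sigma/a_0\}
$$
is positively invariant. We fix an arbitrary initial state in $D$ with $U_1(0)>0$.
For positive weights $B_i$ and an exponent $q\ge1$, the cost and the \emph{burden} are
$$
J=\int_0^T\left(B_1U_1+B_2u_1^q+B_3u_2^2\right)dt,
\qquad I=\int_0^TU_1\,dt.
$$
We call $I/T$ the \emph{mean prevalence}. The problem of \cite{SSDT} is to minimize
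$J$ with $q=4$. \emph{Treatment alone} means the same problem restricted to
$u_1\equiv0$.

The system is affine in the controls and the integrand is convex in them. Hence
every sequence of controls has a weak-$*$ convergent subsequence, along which the
states converge uniformly and $J$ is lower semicontinuous. It follows that optimal
controls exist. It also follows that a limit of optimal controls, for a convergent
sequence of weights $B_1$, is optimal for the limit weight.

Throughout the paper we assume
\begin{equation}
\label{H}
0<r:=\beta_1\sigma-m_1<u_{2\max},
\qquad
\alpha:=\frac{\beta_1}{\mu}-\frac{\beta_2}{m_2}\ge0.
\tag{H}
\end{equation}
For a constant treatment rate $p$, the basic reproduction number is
$R_0=\beta_1\sigma/(m_1+p)$. The first condition thus says that $R_0>1$ without
treatment and $R_0<1$ under maximal treatment. The second is our \emph{weak relapse}
condition. For $u_1=0$, endemic equilibria solve
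$$
\beta_1\Lambda=(\mu+\beta_1U_1)\left(m_1+\frac{pm_2}{m_2+\beta_2U_1}\right),
$$
and $\alpha\ge0$ makes the right-hand side increasing in $U_1$ for every $p$.
Our results involve the constants
\begin{equation}
\label{const}
\begin{gathered}
\kappa=\frac{\beta_2m_1}{m_2}+\alpha\beta_1\sigma,\qquad
B_0=2B_3r\kappa,\qquad A=2B_3r\alpha\beta_1,\\
K=\frac{2B_3r\beta_1\rho}{\nu},\qquad
k=\frac{K\sigma a}{a_0},\qquad
Q=B_3\kappa^2+\frac{A\beta_1\sigma}{\mu}.
\end{gathered}
\end{equation}

The letters $c$ and $C$ denote positive constants that may change from line to line.
They, and the constants in $O(\cdot)$, may depend on the parameters of \eqref{model},
the control bounds, $B_3$, $q$ and the initial state. Unless we say otherwise, they
do not depend on $T$, $B_1$, $B_2$ or the control.

\subsection{An identity for the cost}

Put $n=\sigma-S-E$, $V=U_1+U_2$ and
\begin{gather*}
\xi=(n,E,V,Z),\qquad
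X=U_1\exp\left(-\frac{\beta_1n}{\mu}-\frac{\beta_1E}{\nu}+\frac{\beta_2V}{m_2}\right),\\
Y=\ln X,\qquad s=X+|\xi|,\qquad v=u_2-r.
\end{gather*}
Then $(X,\xi)$ are smooth coordinates whose origin is the drug-free equilibrium.
On $D$ we have $\xi_i\ge0$, $cU_1\le X\le CU_1$ and $Y\le C$. Moreover,
\begin{equation}
\label{nV}
n'=\beta_1SU_1-\mu n,\qquad V'=(\beta_1S+m_2-m_1)U_1-m_2V.
\end{equation}
With $(d_1,d_2,d_3,d_4)=(\mu,\nu,m_2,a_0)$, this gives
\begin{equation}
\label{filter}
\xi_i'\le CX-d_i\xi_i\quad(i=1,3,4),\qquad E'\le Cu_1Z-d_2E.
\end{equation}

\begin{Lem}
\label{lem:id}
Along every admissible trajectory,
\begin{equation}
\label{Y}
Y'=-v-F,\qquad
F=\left(\frac{\beta_2m_1}{m_2}+\alpha\beta_1S\right)U_1+\frac{\beta_1\rho}{\nu}u_1SZ,
\end{equation}
and $c_FX\le F\le Cs$ for a constant $c_F>0$. The cost is
\begin{equation}
\label{id}
J=B_3r^2T+2B_3r\,\bigl(Y(0)-Y(T)\bigr)+\int_0^T\ell\,dt,
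\end{equation}
where
\begin{equation}
\label{ell}
\ell=(B_1-B_0)U_1+A(n+E)U_1+B_3v^2+B_2u_1^q-Ku_1SZ.
\end{equation}
Finally,
\begin{equation}
\label{int}
\int_0^TZ\,dt\le\frac{a}{a_0}I+C,\qquad
\int_0^T(U_1^2+Z^2)\,dt\le C\int_0^Tv^2dt+C.
\end{equation}
\end{Lem}

\begin{proof}
We have $(\ln U_1)'=-v-\beta_1(n+E)+\beta_2U_2$. Add the derivative of the exponent
in $X$, using \eqref{nV}. The terms $\beta_1n$, $\beta_1E$ and $\beta_2U_2$ cancel,
which leaves \eqref{Y}. The lower bound on $F$ uses $\alpha\ge0$.
Next, $u_2^2=r^2+v^2-2r(Y'+F)$. Together with $S=\sigma-n-E$, this gives \eqref{id}.
To obtain \eqref{int}, integrate the inequalities
$$
Z'\le aU_1-a_0Z,\qquad (Z^2)'\le CU_1^2-a_0Z^2,\qquad
X'=-X(v+F)\le Cv^2-\tfrac12c_FX^2 .
$$
\end{proof}

\subsection{Two comparison policies}

The first policy suppresses drug use.

\begin{Lem}
\label{lem:sup}
For every $T$ there is an admissible control with $u_1\equiv0$ and
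$J\le B_3r^2T+C(1+B_1)$.
\end{Lem}

\begin{proof}
Let $\tau=2/\min\{r,u_{2\max}-r\}$. Take $v(t)=2/(t+\tau)$ and $v(T-t)=-v(t)$ for
$0\le t<T/2$. Then $\int v=0$ and $\int v^2\le8/\tau$. Since $Y'\le-v$, we have
$X(t)\le X(0)(1+\min\{t,T-t\}/\tau)^{-2}$, and so $I\le C$.
\end{proof}

The second policy holds drug use at a small positive level. For two trajectories
in $D$ with the same $u_1$, let $\Delta$ denote their difference. Subtracting the
equations gives, almost everywhere,
\begin{equation}
\label{diff}
\begin{aligned}
|\Delta Z|'&\le-a_0|\Delta Z|+C|\Delta U_1|,\\
(|\Delta S|+|\Delta E|)'&\le-\mu(|\Delta S|+|\Delta E|)+C(|\Delta U_1|+|\Delta Z|),\\
|\Delta V|'&\le-m_2|\Delta V|+C(|\Delta U_1|+|\Delta S|).
\end{aligned}
\end{equation}
In the second line, the exchange terms $\theta|\Delta E|$ and $\rho u_1Z|\Delta S|$
cancel between the two equations.

\begin{Lem}
\label{lem:hold}
There is $\delta_0>0$ with the following property. For $0<\bar U\le\delta_0$ and
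$0\le\bar u\le u_{1\max}$, system \eqref{model} has exactly one equilibrium with
constant controls such that $U_1=\bar U$ and $u_1=\bar u$. It lies in $D$, it has
$0<u_2<u_{2\max}$, and the value of $\ell$ there is
\begin{equation}
\label{ellbar}
\bar\ell=(B_1-B_0-k\bar u)\bar U+B_2\bar u^q+O(\bar U^2).
\end{equation}
Some admissible control with $u_1\le\bar u$ satisfies
$J\le(B_3r^2+\bar\ell)T+\bar C(1+B_1)$ for all $T$, where $\bar C$ may depend on
$\bar U$ and $\bar u$.
\end{Lem}

\begin{proof}
The equilibrium equations give
\begin{gather*}
Z=\frac{a\bar U}{a_0(1+b\bar U)},\qquad
S=\frac{\Lambda}{\mu+\beta_1\bar U+\mu\rho\bar uZ/\nu},\qquad
E=\frac{\rho\bar uSZ}{\nu},\\
U_2=\frac{(\beta_1S-m_1)\bar U}{m_2},\qquad u_2=\beta_1S+\beta_2U_2-m_1.
\end{gather*}
Thus $S=\sigma+O(\bar U)$, $U_2>0$ and $v=O(\bar U)$. The total population is
$\sigma-(\delta_1\bar U+\delta_2U_2)/\mu$. This proves the first assertions and
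\eqref{ellbar}.

We approach the equilibrium in three stages. First use $u_1=0$ and $u_2=u_{2\max}$.
By \eqref{Y} and \eqref{filter}, $X\to0$ and $\xi\to0$, and we stop when
$U_1+|\xi|<\bar U$. Next use $u_1=u_2=0$ until $U_1=\bar U$. This takes finite time,
because $Y'\ge r-\kappa\bar U>0$. Finally use $u_1=\bar u$ and the feedback
$u_2=\beta_1S+\beta_2U_2-m_1$, which keeps $U_1=\bar U$.

In the last two stages \eqref{filter} gives $|\xi|\le C\bar U$. Hence the feedback
equals $r+O(\bar U)$ and is admissible. By \eqref{diff}, the state and the control
converge exponentially to the equilibrium, where the running cost is
$B_3r^2+\bar\ell$.
\end{proof}

\section{Burden analysis}
\label{s3}

In this section we estimate the burden of optimal controls. Limits are taken as
$T\to\infty$ with the weights fixed, along any choice of optimal controls.
By \eqref{id}, the bound $Y(T)\le C$ and Lemmas~\ref{lem:sup} and~\ref{lem:hold},
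every optimal control satisfies
\begin{equation}
\label{opt}
\int_0^T\ell\,dt\le C(1+B_1)
\qquad\text{and}\qquad
\int_0^T\ell\,dt\le\bar\ell\,T+\bar C(1+B_1).
\end{equation}
The same holds for treatment alone, with $\bar u=0$.

\subsection{Treatment alone}

\begin{Thm}
\label{thm:one}
Assume \eqref{H}. Consider either treatment alone, or both controls with
$1\le q\le2$ and $B_2$ sufficiently large. If $B_1>B_0$, then every optimal control
has $I\le C(1+B_1)/(B_1-B_0)$. If $B_1\le B_0$, then
$$
c(B_0-B_1)\le\liminf\frac IT\le\limsup\frac IT\le C(B_0-B_1).
$$
\end{Thm}

\begin{proof}
For $q\le2$ we have $u_1^q\ge cu_1^2$, so $Ku_1SZ\le B_2u_1^q+CZ^2/B_2$.
In both cases, \eqref{ell}, \eqref{int} and the Cauchy--Schwarz inequality give
$$
\int_0^T\ell\,dt\ge(B_1-B_0)I+cI^2/T-C.
$$
Both upper bounds now follow from the first inequality in \eqref{opt}.
For $B_1<B_0$, take $\bar u=0$ and let $\bar U$ be a small fixed multiple of
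$B_0-B_1$. Then $\bar\ell\le-c(B_0-B_1)^2$, and the second inequality in \eqref{opt}
gives the lower bound.
\end{proof}

\subsection{Treatment with education}

For $q>2$ we put
$$
\varepsilon=\min\{1,B_2^{-1/(q-2)}\}.
$$

\begin{Thm}
\label{thm:both}
Assume \eqref{H} and let both controls be available.
\begin{itemize}
\item[(i)] Let $q>2$ and $B_2>0$. If $B_0<B_1\le B_0+c\varepsilon$, then optimal
controls satisfy $\liminf I/T\ge c\varepsilon$. If $B_1\ge B_0+C\varepsilon$, then
their burden is bounded in $T$.
\item[(ii)] Let $q\ge1$. If $B_0<B_1<B_0+ku_{1\max}$, then optimal controls satisfy
$\liminf I/T>0$ for all sufficiently small $B_2$. If $B_1>B_0+ku_{1\max}$, then their
burden is bounded in $T$ for every $B_2$.
\end{itemize}
\end{Thm}

\begin{proof}
(i) We claim that for every $\eta>0$ there is $C_\eta$ such that
$$
Ku_1SZ\le B_2u_1^q+\eta Z^2+C_\eta\varepsilon Z.
$$
Choose $R\ge u_{1\max}$ with $4\eta R^{q-2}\ge K^2\sigma^2$. If $u_1\le R\varepsilon$,
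the last term suffices. Otherwise $\varepsilon<1$ and $B_2u_1^q\ge R^{q-2}u_1^2$,
so the first two terms suffice. Taking $\eta$ small and using \eqref{int}, we get
\begin{equation}
\label{low}
\int_0^T\ell\,dt\ge(B_1-B_0-C\varepsilon)I-C.
\end{equation}
With \eqref{opt}, this proves the second assertion, after doubling $C$.

For the first assertion take $\bar u=c_1\varepsilon$ and $\bar U=c_2\bar u$.
Since $B_2\varepsilon^{q-2}\le1$, formula \eqref{ellbar} gives
$$
\bar\ell\le(B_1-B_0)c_2\bar u+\left(c_1^{q-2}+Cc_2^2-kc_2\right)\bar u^2.
$$
Choose $c_2$ with $Cc_2\le k/4$. Then choose $c_1$ so small that
Lemma~\ref{lem:hold} applies and $c_1^{q-2}\le kc_2/4$. If $0<B_1-B_0\le k\bar u/4$,
then $\bar\ell\le-c\varepsilon^2$. Now \eqref{opt} and \eqref{low} yield
$C\varepsilon\liminf I/T\ge c\varepsilon^2$.

(ii) By \eqref{int}, $\int\ell\ge(B_1-B_0-ku_{1\max})I-C$. This and \eqref{opt}
prove the second assertion. They also prove the first, because $\bar\ell<0$ if we
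take $\bar u=u_{1\max}$, then $\bar U$ small, and then $B_2$ small.
\end{proof}

\begin{Rem}
Take $q=4$, any $B_2>0$, and $B_0<B_1\le B_0+c\varepsilon$. By the two theorems,
allowing education multiplies the optimal burden by a factor of order $T$.
No larger order is possible, since $c\le I\le\sigma T$ for all controls and $T\ge1$.
A bounded burden does not mean extinction at time $T$. For treatment alone and
$B_1>B_0$, Lemma~\ref{lem:sup} and \eqref{id} give $Y(T)\ge-C(1+B_1)$, so drug use
returns at the end of the horizon.
\end{Rem}

\section{Optimal control with costly education}
\label{s4}

In this section $q>2$, both controls are available, and $B_2$ is large. Thus
$\varepsilon=B_2^{-1/(q-2)}$ is small. We write $P=(X,\xi,u_1,v)$ and
$$
w_*=\left(\frac{k}{q\sqrt Q}\right)^{2/(q-2)},\qquad
h_*=\left(1-\frac2q\right)kw_*,\qquad
z_*=\frac{kw_*}{qQ}.
$$
For a function $\Pi(X,\xi)$, we regard its derivative $\Pi'$ along \eqref{model}
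as a function of $P$.

\subsection{A dissipation inequality}

We construct a storage function in the sense of \cite{Willems}. At one critical
weight, it shows that the drug-free state and a single endemic equilibrium are
equally cheap, and it penalizes all other behavior.

\begin{Thm}
\label{thm:diss}
Assume \eqref{H}, let $q>2$ and let $B_2$ be sufficiently large. There are a weight
$B^*$, an equilibrium $P^*=(X^*,\xi^*,u_1^*,v^*)$ as in Lemma~\ref{lem:hold} with
$U_1=U^*$, and a smooth function $\Pi(X,\xi)$ with the following properties. First,
\begin{equation}
\label{asym}
B^*=B_0+h_*\varepsilon+O(\varepsilon^2),\qquad
U^*=z_*\varepsilon+O(\varepsilon^2),\qquad
u_1^*=w_*\varepsilon+O(\varepsilon^2).
\end{equation}
Second, the function $\Gamma=\ell|_{B_1=B^*}+\Pi'$ vanishes at $P^*$. Third, for all
states in $D$ and all admissible control values,
\begin{equation}
\label{diss}
\Gamma\ge c_*\min\left\{|P-P^*|^2,\ s^2+v^2+Z\right\},
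\end{equation}
where $c_*>0$ may depend on $B_2$.
\end{Thm}

\begin{proof}
Let $B_1=B_0+\varepsilon h$ with $0\le h\le2h_*$, and put
$$
M=s^2+v^2+B_2u_1^q,\qquad \iota=B_2^{-1/q}\ge\varepsilon.
$$
We have $u_1\le\iota M^{1/q}$. Since $s$ and $v$ are bounded, we also have
$s(s+|v|)\le CM^{1-1/q}$. Therefore
\begin{equation}
\label{err}
(X+u_1+\varepsilon)\,s\,(s+|v|)\le C(X+\iota)M.
\end{equation}

\emph{Step 1: expansion at small prevalence.} Define
$$
\gamma=\left(\frac{\beta_1\sigma}{\mu},\,0,\,1+\frac r{m_2},\,\frac a{a_0}\right),
\qquad\zeta=\xi-\gamma X,\qquad\tilde Z=Z/\gamma_4.
$$
From $U_1=X+O(Xs)$ and $S=\sigma+O(s)$ we obtain
\begin{gather*}
F=\kappa X+O\bigl((X+u_1)s\bigr),\qquad X'=O\bigl(X(s+|v|)\bigr),\\
\zeta_i'=-d_i\zeta_i+O\bigl((X+u_1)(s+|v|)\bigr),\qquad
\tilde Z'=a_0(X-\tilde Z)+O(Xs).
\end{gather*}
Set
$$
\Pi_1=-2B_3\kappa X+AX\left(\frac{\zeta_1}{\mu}+\frac{\zeta_2}{\nu}\right)
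-\frac{\varepsilon h\tilde Z+Q\tilde Z^2}{a_0}-\sum_{i=1}^4\frac{\zeta_i^2}{2d_i}.
$$
Up to errors bounded by a constant times the left-hand side of \eqref{err},
\begin{align*}
\ell&\simeq\varepsilon hX+AX(\gamma_1X+\zeta_1+\zeta_2)+B_3v^2+B_2u_1^q-ku_1\tilde Z,\\
\Pi_1'&\simeq2B_3\kappa X(v+\kappa X)-AX(\zeta_1+\zeta_2)
-(\varepsilon h+2Q\tilde Z)(X-\tilde Z)+|\zeta|^2.
\end{align*}
Now rescale by $P=\varepsilon p$, where $p=(x,\hat\xi,w,\hat v)$. Put
$z=\hat\xi_4/\gamma_4$ and
$$
m=\varepsilon^{-2}M=(x+|\hat\xi|)^2+\hat v^2+w^q.
$$
Adding the two expansions and using $Q=B_3\kappa^2+A\gamma_1$, we find
\begin{equation}
\label{Geps}
G^\varepsilon(p,h):=\varepsilon^{-2}(\ell+\Pi_1')
=G(p)+(h-h_*)z+O\bigl((X+\iota)m\bigr),
\end{equation}
where
$$
G=\left[h_*z+Qz^2+w^q-kwz\right]+Q(x-z)^2+|\hat\xi-\gamma x|^2+B_3(\hat v+\kappa x)^2.
$$

\emph{Step 2: the function $G$.} We work on the set $x,z,w\ge0$. The bracket equals
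$$
\left(\sqrt Q\,z-w^{q/2}\right)^2+z\left(2\sqrt Q\,w^{q/2}-kw+h_*\right).
$$
Since $q>2$, the last factor is strictly convex in $w$. Its minimum is $0$, is
attained at $w_*$, and is nondegenerate. Also $\sqrt Q\,z_*=w_*^{q/2}$. Hence $G\ge0$,
and $G$ vanishes only at $0$ and at $p_*=(z_*,\gamma z_*,w_*,-\kappa z_*)$. Its
Hessian at $p_*$ is positive definite. Fix a closed ball $\mathcal N$ centered at
$p_*$ on which the Hessian is positive definite and $x,z,w>0$.

The bracket is at least $h_*z/2+Qz^2+w^q$ when $w\le h_*/(2k)$. It is always at least
$(Qz^2+w^q)/2-C$. Together with $z^2$, the other three terms of $G$ control
$(x+|\hat\xi|)^2+\hat v^2$. These facts bound $G$ from below near $0$ and near
infinity. By compactness in between, there is $c_0>0$ such that
\begin{equation}
\label{coer}
G\ge c_0(m+z)\quad\text{outside }\mathcal N.
\end{equation}

\emph{Step 3: the exact equilibrium.} Let
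$f^\varepsilon(p)=\varepsilon^{-1}(Y',\xi')\in\mathbb{R}^5$. On $\mathcal N$, both
$G^\varepsilon$ and $f^\varepsilon$ extend smoothly to $\varepsilon=0$, with
$$
G^0=G+(h-h_*)z,\qquad
f^0=\left(-\hat v-\kappa x,\ \bigl(d_i(\gamma_ix-\hat\xi_i)\bigr)_{i=1}^4\right).
$$
Consider the following equations in $(p,\lambda,h)$:
\begin{equation}
\label{kkt}
\nabla_p(G^\varepsilon+\lambda\cdot f^\varepsilon)=0,\qquad
f^\varepsilon=0,\qquad G^\varepsilon=0.
\end{equation}
At $\varepsilon=0$ they are solved by $(p_*,0,h_*)$, and the Jacobian there is
invertible. To see this, let $(\dot p,\dot\lambda,\dot h)$ lie in its kernel. The last
equation gives $z_*\dot h=0$. The first two then give
$\dot p\cdot\nabla^2G\,\dot p=0$, so $\dot p=0$. Finally $\dot\lambda=0$, because the
linear map $f^0$ is onto.

The implicit function theorem gives a solution
$(p_\varepsilon,\lambda,h)=(p_*,0,h_*)+O(\varepsilon)$ of \eqref{kkt}. We fix this $h$
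and set $B^*=B_0+\varepsilon h$ and $P^*=\varepsilon p_\varepsilon$. Then \eqref{asym}
holds, and $P^*$ is one of the equilibria of Lemma~\ref{lem:hold}.

Choose a smooth function $\varphi$ whose derivative has compact support in
$(0,\infty)$, with $\varphi(x)=\ln x$ on $\mathcal N$. Choose smooth functions $\psi_i$
with compact support in $\mathbb{R}^4\setminus\{0\}$, with
$\psi_i(\hat\xi)=\hat\xi_i$ on $\mathcal N$. Write
$\lambda=(\lambda_0,\dots,\lambda_4)$ and put
$$
\Pi_2=\varepsilon\lambda_0\varphi(x)+\varepsilon^2\sum_{i=1}^4\lambda_i\psi_i(\hat\xi).
$$
On $\mathcal N$ we have
$\varepsilon^{-2}(\ell+\Pi_1'+\Pi_2')=G^\varepsilon+\lambda\cdot f^\varepsilon$.
This function tends to $G$ in $C^2(\mathcal N)$, so it is uniformly convex for small
$\varepsilon$. It vanishes together with its gradient at $p_\varepsilon$. Hence
\begin{equation}
\label{inner}
\ell+\Pi_1'+\Pi_2'\ge c|P-P^*|^2\quad\text{if }p\in\mathcal N.
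\end{equation}
Everywhere on $D$ we have $|f^\varepsilon|\le C\sqrt m$, and $m\ge c$ wherever the
gradient of $\Pi_2$ is nonzero. Thus $|\Pi_2'|\le C\varepsilon M$. By \eqref{Geps} and
\eqref{coer}, there is $X_0>0$, independent of $\varepsilon$, such that for small
$\varepsilon$
\begin{equation}
\label{middle}
\ell+\Pi_1'+\Pi_2'\ge\tfrac12c_0(M+\varepsilon\tilde Z)
\quad\text{if }p\notin\mathcal N\text{ and }X\le X_0.
\end{equation}

\emph{Step 4: large prevalence.} Since $h,A\ge0$, we have
$\ell\ge B_3v^2+B_2u_1^q-Cu_1s$. From \eqref{Y} and \eqref{filter},
$$
(-c_FX)'\ge\tfrac12(c_F^2X^2-v^2),\qquad
\Bigl(-\sum_i\frac{\xi_i^2}{2d_i}\Bigr)'\ge\tfrac12|\xi|^2-CX^2-Cu_1s.
$$
Put $\Pi_0=-B_3c_FX-c_3\sum_i\xi_i^2/(2d_i)$ with $c_3>0$ small. Then
$\ell+\Pi_0'\ge2c_4M-Cu_1s$ on all of $D$, for some $c_4>0$.
If $X\ge X_1>0$, then $u_1s\le\iota M^{1/q+1/2}\le\iota X_1^{2/q-1}M$.
So for each $X_1>0$ and all sufficiently small $\varepsilon$,
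\begin{equation}
\label{outer}
\ell+\Pi_0'\ge c_4M\quad\text{if }X\ge X_1.
\end{equation}

\emph{Step 5: gluing.} For $X_1<X_0$, choose a smooth function $\chi(X)\in[0,1]$
that equals $1$ for $X\le X_1$ and $0$ for $X\ge X_0$, and whose derivative $\chi_X$
satisfies $|X\chi_X|\le2/\ln(X_0/X_1)$. Define
$$
\Pi=\chi(\Pi_1+\Pi_2)+(1-\chi)\Pi_0+B_3(2\kappa-c_F)\int_0^Xy\,\chi_X(y)\,dy.
$$
Since $\Pi_1+\Pi_2-\Pi_0=-B_3(2\kappa-c_F)X+O(s^2+\varepsilon)$, we get
$$
\Gamma=\chi(\ell+\Pi_1'+\Pi_2')+(1-\chi)(\ell+\Pi_0')+\chi_XX'\,O(s^2+\varepsilon).
$$
Recall that $|X'|\le CX$. If $\varepsilon\le X_1^2$, the last term is therefore at most
$CM/\ln(X_0/X_1)$ in absolute value. The constants $c_0$, $c_4$ and $C$ do not depend
on $X_1$. We first choose $X_1$ small. We then choose $\varepsilon$ small, so that in
particular $X<X_1$ for $p\in\mathcal N$.

By \eqref{middle} and \eqref{outer}, $\Gamma\ge cM$ for $X\ge X_1$. In that region
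$M\ge X_1^2$, so $M$ also controls $Z$. For $X\le X_1$ we use \eqref{inner} and
\eqref{middle}. This proves \eqref{diss}, and $\Gamma(P^*)=0$ by \eqref{kkt}.
\end{proof}

For the rest of this section $B_2$ is fixed, and constants may depend on it.
For any $B_1$, the cost of an admissible arc on $[t_1,t_2]$ is
\begin{equation}
\label{arc}
B_3r^2(t_2-t_1)+(B_1-B^*)\int_{t_1}^{t_2}U_1\,dt+\int_{t_1}^{t_2}\Gamma\,dt
-\bigl[2B_3rY+\Pi\bigr]_{t_1}^{t_2}.
\end{equation}
Applying \eqref{arc} to constant arcs identifies the critical weight exactly:
$$
B^*=\max\frac{B_3(r^2-u_2^2)-B_2u_1^q}{U_1}.
$$
The maximum runs over all endemic equilibria in $D$ with constant admissible controls,
and it is attained only at $P^*$.

\subsection{Splicing of trajectories}

Inequality \eqref{diss} does not yet exclude a policy that divides its time between
$P^*$ and the drug-free state. To do so we shall cut and rejoin trajectories, while
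respecting the control bounds.

Let $2\varrho>0$ be the distance between the sets $\{r,r+v^*\}$ and $\{0,u_{2\max}\}$.
A time is \emph{free} if $\varrho\le u_2\le u_{2\max}-\varrho$. A \emph{chain} consists
of at most four admissible arcs in $D$ with $U_1>0$. They are defined on consecutive,
possibly degenerate, intervals that cover $[0,T]$, and the first starts at the initial
state. The cost of a chain is the sum of the costs of its arcs. Its \emph{defect} is
the sum of the norms of the jumps of $(Y,\xi)$.

\begin{Lem}
\label{lem:chain}
For each $L>0$ there are $j_L,C_L>0$, independent of $T$, with the following property.
Suppose that a chain has defect $j\le j_L$ and that its non-free times have measure at
most $L$. Then some admissible control has a cost within $C_L(1+B_1)j$ of the cost of
the chain.
\end{Lem}

\begin{proof}
Put $y=\ln U_1$, which differs from $Y$ by a linear function of $\xi$. We construct a
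trajectory from the initial state, and write $\Delta$ for its value minus that of the
chain. We use the same $u_1$ as the chain, and the same $u_2$ at non-free times.
At free times we use the feedback
$$
u_2+\beta_1\Delta S+\beta_2\Delta U_2+\Delta y,
$$
truncated to $[0,u_{2\max}]$. While the truncation is inactive, $(\Delta y)'=-\Delta y$
at free times. At the other times, $(\Delta y)'=\beta_1\Delta S+\beta_2\Delta U_2$.
Also $|\Delta U_1|\le\sigma|\Delta y|$ and $|\Delta U_2|\le|\Delta V|+\sigma|\Delta y|$.

By \eqref{diff}, for a small fixed $\omega>0$ the function
$$
W=|\Delta y|+\omega|\Delta Z|+\omega^2(|\Delta S|+|\Delta E|)+\omega^3|\Delta V|
$$
satisfies $W'\le-cW$ at free times and $W'\le CW$ at the other times. If the chain has
jumps of size $j_i$ at times $\tau_i$, it follows that
$$
W(t)\le Ce^{CL}\sum_{\tau_i\le t}j_ie^{-c(t-\tau_i)}.
$$
The correction to $u_2$ is at most $CW$. For small $j$ it stays below $\varrho$, so the
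truncation never becomes active. The running costs differ by at most $C(1+B_1)W$, and
integration finishes the proof.
\end{proof}

The next lemma says that one can wait near the drug-free state for any length of time
at almost no extra cost.

\begin{Lem}
\label{lem:wait}
Let $\delta>0$ be small and let $\tau>0$. From any state in $D$ with $X>0$ and
$s\le\delta$, there is an admissible arc of duration $\tau$ on which all times are free
and $s\le C\delta$. It has the same value of $Y$ at both ends, and it costs at most
$B_3r^2\tau+C(1+B_1)\sqrt\delta$.
\end{Lem}

\begin{proof}
Take $u_1=0$ and use the feedback $u_2=r-F-Y'$ to impose
$$
Y(t)=Y(0)-2\ln\left(1+\sqrt\delta\min\{t,\tau-t\}\right).
$$
Then $F\le CX\le C\delta$ and $|Y'|\le2\sqrt\delta$, so all times are free.
By \eqref{filter}, $s\le C\delta$. We have $\int X\le2\sqrt\delta$,
$\int(Y')^2\le8\sqrt\delta$ and $\ell\le C(1+B_1)X+C(Y')^2$. The cost bound follows
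from \eqref{id}.
\end{proof}

\subsection{The prevalence gap}

\begin{Thm}
\label{thm:gap}
Assume \eqref{H}, let $q>2$ and let $B_2$ be sufficiently large. Let $B^*$ and $U^*$
be as in Theorem~\ref{thm:diss}.
\begin{itemize}
\item[(i)] If $B_1>B^*$, then every optimal control has $I\le C(1+B_1)/(B_1-B^*)$.
\item[(ii)] If $B_1<B^*$, then every optimal control has $I\ge U^*T-C/(B^*-B_1)$.
\item[(iii)] For each $\eta>0$ there is $T_\eta$ such that, for all $T\ge T_\eta$ and
all $B_1>0$, no optimal control has $\eta\le I/T\le U^*-\eta$.
\end{itemize}
\end{Thm}

\begin{proof}
By \eqref{arc}, every control has $J\ge B_3r^2T+(B_1-B^*)I-C$. Comparison with
Lemma~\ref{lem:sup} gives (i). At $P^*$ we have $\bar\ell=(B_1-B^*)U^*$, so comparison
with Lemma~\ref{lem:hold} gives (ii).

Suppose that (iii) fails along a sequence $T\to\infty$, with $B_1$ depending on $T$.
Constants may now depend on $\eta$. By (i) and (ii), $|B_1-B^*|\le C/T$.
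Then \eqref{arc} and Lemma~\ref{lem:sup} give $\int\Gamma-2B_3rY(T)\le C$.
Since $\Gamma\ge0$ and $Y\le C$, we obtain
\begin{equation}
\label{bdd}
\int_0^T\Gamma\,dt\le C,\qquad X(T)\ge c.
\end{equation}
By \eqref{diss}, the non-free times have bounded measure.

Call a time \emph{low} if $s\le T^{-1/4}$, and \emph{endemic} if
$|(X,\xi)-(X^*,\xi^*)|\le T^{-1/4}$. By \eqref{diss} and \eqref{bdd}, the remaining
times have measure $O(\sqrt T)$. Hence
\begin{equation}
\label{share}
I=U^*\,|\{\text{endemic times}\}|+o(T).
\end{equation}
Since $\eta\le I/T\le U^*-\eta$, the endemic times have measure at least $cT$, and there
is a low time $t_0$. We make two changes to the optimal trajectory.

\emph{Step 1: moving time to the drug-free state.} One of the intervals $[0,t_0]$ and
$[t_0,T]$ contains at least half of the endemic times in measure. Let $t_1$ and $t_2$
be its first and last endemic times, so that $\int_{t_1}^{t_2}U_1\ge cT$. Delete
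$[t_1,t_2]$, and insert at $t_0$ the arc of Lemma~\ref{lem:wait} of duration
$\tau=t_2-t_1$. The result is a chain with defect $o(1)$.

The inserted arc costs at most $B_3r^2\tau+o(1)$. By \eqref{arc}, the deleted arc costs
at least $B_3r^2\tau+(B_1-B^*)\int_{t_1}^{t_2}U_1-o(1)$. Optimality and
Lemma~\ref{lem:chain} therefore imply
\begin{equation}
\label{sign}
T\max\{B_1-B^*,0\}\longrightarrow0.
\end{equation}

\emph{Step 2: the cost of a deep trough.} The function $Y'=-v-F$ is Lipschitz in $P$,
vanishes at $P^*$, and is $O(s+|v|)$. So \eqref{diss} gives
\begin{equation}
\label{cons}
\Gamma\ge c(Y')^2\ \text{ everywhere},\qquad
\Gamma\ge cZ\ \text{ where }X\le X^*/2.
\end{equation}
By \eqref{bdd} and the Cauchy--Schwarz inequality, $|Y(t)-Y(t')|\le C|t-t'|^{1/2}$.
With $d=\frac12\min_id_i$, it follows that $X(t')\le Ce^{d(t-t')}X(t)$ for $t'\le t$.
We insert this in the variation of constants formula for \eqref{filter}, first for
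$n$, $V$, $Z$ and then for $E$. As $|\xi(0)|\le CX(0)$, we get
\begin{equation}
\label{harn}
|\xi(t)|\le CX(t),\qquad0\le t\le T.
\end{equation}

Fix a small $\delta>0$, independent of $T$. The constants below do not depend on
$\delta$. By \eqref{bdd}, we may assume that $\delta<\min\{X(0),X(T),X^*/2\}$ and that
$X\le\delta$ implies $U_1\le U^*$. For large $T$, let $[t_3,t_4]$ be the connected
component of $\{t:X(t)\le\delta\}$ that contains $t_0$. At both of its ends, $X=\delta$
and $|\xi|\le C\delta$.

Integrating $Z'\ge cX-a_0Z$ and using \eqref{cons}, we find
$$
\int_{t_3}^{t_4}\left(X+(Y')^2\right)dt\le C\int_{t_3}^{t_4}\Gamma\,dt+C\delta.
$$
On the other hand, the Modica--Mortola device \cite{Modica} gives
$$
\int_{t_3}^{t_4}\left(X+(Y')^2\right)dt\ge2\int_{t_3}^{t_4}\sqrt X\,|Y'|\,dt
=4\int_{t_3}^{t_4}\bigl|(\sqrt X)'\bigr|\,dt\ge8\sqrt\delta-o(1).
$$
Consequently,
\begin{equation}
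\label{trough}
\int_{t_3}^{t_4}\Gamma\,dt\ge c\sqrt\delta-C\delta-o(1).
\end{equation}

\emph{Step 3: moving time to the endemic state.} Return to the original trajectory.
Delete $[t_3,t_4]$, which contains no endemic time. At an endemic time, insert the
constant arc $P^*$ of duration $\tau=t_4-t_3$. By \eqref{harn}, this chain has defect at
most $C\delta+o(1)$. By \eqref{arc}, its cost minus the optimal cost is at most
$$
(B_1-B^*)\int_{t_3}^{t_4}(U^*-U_1)\,dt-\int_{t_3}^{t_4}\Gamma\,dt+C\delta.
$$
The first integral lies in $[0,U^*T]$, so the first term is at most $o(1)$ by
\eqref{sign}. Optimality, Lemma~\ref{lem:chain} and \eqref{trough} now give
$c\sqrt\delta\le C\delta+o(1)$. This is false for $\delta$ small and $T$ large, which
proves (iii).
\end{proof}

\subsection{Nonuniqueness of optimal controls}

Both ends of the gap are reached, so $U^*$ cannot be replaced by a larger number in
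Theorem~\ref{thm:gap}(iii). The passage from two separated classes of minimizers to
nonuniqueness is a familiar connectedness argument; compare \cite{Pighin}.

\begin{Thm}
\label{thm:two}
Under the hypotheses of Theorem~\ref{thm:gap}, for every sufficiently large $T$ there
is a weight $B_1=B^*+O(1/T)$ that admits two distinct optimal controls. As $T\to\infty$,
their mean prevalences tend to $0$ and to $U^*$, respectively.
\end{Thm}

\begin{proof}
Let $\mathcal A_-$ be the set of $B_1>0$ for which some optimal control has
$I/T\le U^*/2$. Define $\mathcal A_+$ in the same way with $I/T\ge U^*/2$. These sets
cover $(0,\infty)$, and they are closed in it by the compactness property recalled in
Section~\ref{s2}. For large $T$, both are nonempty by Theorem~\ref{thm:gap}(i) and (ii).
Hence they have a common point $B_1$, and the same two estimates give
$|B_1-B^*|\le C/T$.

By Theorem~\ref{thm:gap}(iii), the two corresponding controls have $I/T=o(1)$ and
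$I/T\ge U^*-o(1)$. The derivation of \eqref{share} used only optimality and
$|B_1-B^*|\le C/T$. It therefore applies here and gives $I/T\le U^*+o(1)$.
\end{proof}

\begin{Rem}
For $q=4$, both controls solve the optimality system derived in \cite{SSDT}. Thus the
existence theorem of that paper cannot be strengthened to uniqueness, and the optimality
system does not determine the optimal burden.
\end{Rem}

\section{An example and discussion}
\label{s5}

For the quartic cost of \cite{SSDT}, formula \eqref{asym} reads
$$
B^*=B_0+\frac{k^2}{8\sqrt{QB_2}}+O(B_2^{-1}),\qquad
U^*=\frac{k^2}{16\,Q^{3/2}\sqrt{B_2}}+O(B_2^{-1}).
$$
The mechanism can be read from the bracket in $G$. Relative to suppression, holding a
small prevalence $U$ with education $u$ costs about
$$
(B_1-B_0)U+QU^2+B_2u^q-kuU
$$
per unit time. The best choice of $u$ yields a saving proportional to $U^{q/(q-1)}$.
Near $U=0$, this is of larger order than $QU^2$ exactly when $q>2$. The static cost is
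then concave near zero. A very small epidemic generates too little information to be
worth keeping, while a somewhat larger one can be.

The parameters used for the control simulations in \cite[Table~2]{SSDT} satisfy the weak
relapse condition. However, they give $r=-0.02$, that is, $R_0=5/6$ even without
treatment. Those simulations therefore lie outside \eqref{H}, and our results do not
contradict them.

If $\beta_1$ is raised from $0.01$ to $0.02$ in that table, then \eqref{H} holds with
$r=0.08$. For $B_3=30$ and $u_{1\max}=1$, formula \eqref{const} gives
$B_0\approx0.272$, $k\approx0.090$ and $Q\approx0.173$. Take $B_1=0.3$, a sufficiently
small $B_2$, and any initial state in $D$ with $U_1(0)>0$. By Theorems~\ref{thm:one}
and~\ref{thm:both}(ii), optimal treatment alone has a bounded burden, while every optimal
combined policy has a burden of order $T$. The range $B_0<B_1<B_0+ku_{1\max}$ in which
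this can occur widens in proportion to the response rate $\rho$.

\section{Conclusion}
\label{s6}

We studied global minimizers of a heroin control problem under the hypotheses \eqref{H}.
With treatment alone, the optimal mean prevalence tends to zero as the weight on drug use
approaches $B_0$. Education never raises the optimal cost, but it can make a persistent
population of users optimal where treatment alone would suppress it. For sufficiently
costly education, there is a prevalence gap exactly when the degree of its cost exceeds
two. In that case we found the width of the gap and showed that two optimal controls
coexist near the critical weight.

Our threshold for $B_2$ in Section~\ref{s4} is not explicit, and we do not know whether the
gap persists for every $B_2$. Strong relapse and discounted costs also remain open.

\end{document}
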